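\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Ac}{\mathsf{Ac}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\hC}{\widehat{\mathsf{C}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\down}{{\downarrow}}
\newcommand{\CGS}{\mathcal{G}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langCK}{\mathcal{L}^{\mathsf{C}}}
\newcommand{\TES}{\mathrm{2EXPSPACE}}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}

\title{Model Checking Common Knowledge of Strategies}
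\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information perspectives, due to Sierra Miranda and Studer, record higher-order knowledge of strategies. Model checking for their logic was known to be decidable only for formulas without common knowledge. We show that, for regular information perspectives and finite-state strategies, it is decidable for the full language and $\TES$-complete. On such inputs, it becomes $\AEXP$-complete if all perspectives are required to be truthful or if common knowledge is omitted. Finally, we show that adding the until-operator makes the problem undecidable, even without common knowledge.
\end{abstract}

\section{Introduction}

What an agent learns from watching others depends on what she knows about their strategies. Epistemic extensions of Alternating-time Temporal Logic~\cite{AHK} and Strategy Logic~\cite{MMPV} therefore have to say which strategies are known. The usual choices are the informed and the uninformed semantics, see~\cite{MM}. Belardinelli et al.~\cite{BKL} cover the cases in between by giving each agent a set of agents whose strategies she knows.

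Sierra Miranda and Studer~\cite{SMS} extend this to knowledge of every order. Their states carry an \emph{information perspective}, a possibly infinite set of words over the agents. They prove that model checking is decidable for the language $\lang$ with individual knowledge and the next-operator~\cite[Corollary~32]{SMS}, without a complexity bound. They ask whether decidability extends to the language $\langCK$ with common knowledge and whether their method can handle the restriction to truthful perspectives. They also raise the question of the until-operator.

Much is known about systems with perfect recall in which knowledge ranges only over the runs of a given finite system. There, van der Meyden and Shilov~\cite{MS} show that model checking is undecidable with both until and common knowledge and decidable if either is dropped; see~\cite{BMM} for precise bounds without common knowledge. These algorithms do not apply to the logic of~\cite{SMS}, in which a knowledge operator also quantifies over strategies and over uncountably many perspectives.

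\textbf{Contribution.}
We settle decidability in all three cases and determine the complexity. Our instances have finite-state strategies and a \emph{regular} perspective, given by a finite automaton. This includes the finitely represented perspectives proposed in~\cite[Section~7]{SMS}. These restrictions concern only the input state, not the states over which the modalities range. The results are as follows.
\begin{center}
\begin{tabular}{l|ll}
 & general semantics & truthful semantics\\ \hline
$\lang$ & $\AEXP$-complete & $\AEXP$-complete\\
$\langCK$ & $\TES$-complete & $\AEXP$-complete\\
$\lang$ with until & undecidable & undecidable
\end{tabular}
\end{center}
Here $\AEXP$ is alternating exponential time with polynomially many alternations. This class is contained in $\mathrm{EXPSPACE}$, so common knowledge makes the problem strictly harder in the general semantics.

The main result is the $\TES$-completeness (Theorems~\ref{t:upper} and~\ref{t:lower}). The proof for $\lang$ in~\cite{SMS} bounds the \emph{length} of the relevant words, which is impossible for $\langCK$. We bound their \emph{number} instead: if a common knowledge formula fails, then exponentially many words missing from the perspective already force it to fail. We also look beyond regular perspectives. For context-free ones, model checking $\langCK$ is undecidable in the general semantics and decidable in the truthful semantics.

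Several of our tools are classical. Keeping truth values of subformulas while reading a word is the automata-theoretic method of~\cite{VW}, and nested counters go back to~\cite{Sto}. Section~\ref{s:truthful} uses subword-closed languages and product expressions, as in the analysis of lossy channels~\cite{ACBJ}. The class $\AEXP$ is also known to arise from propositional quantification with the next-operator on trees of bounded degree~\cite{BD}.

\section{The model}

We recall the framework of~\cite{SMS} in a notation that suits our proofs. Let $\Ag$ be a finite set of agents.

\begin{definition}
A \emph{concurrent game structure} $\CGS$ consists of finite sets $\Ac$ of actions and $\mathsf V$ of positions, a transition function $\mathsf E:\mathsf V\times\Ac^{\Ag}\to\mathsf V$, a set $\ell(v)$ of atomic propositions for each position $v$, and for each agent $a$ an equivalence relation $\sim_a$ on positions and on actions.

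A \emph{history} of \emph{duration} $n$ is a sequence $\rho=v_0\alpha_1v_1\ldots\alpha_nv_n$ with $\alpha_i\in\Ac^{\Ag}$ and $v_{i}=\mathsf E(v_{i-1},\alpha_{i})$. Its prefix of duration $i$ is $\rho_{\le i}$. We extend $\sim_a$ componentwise to joint actions and to histories of equal duration.
\end{definition}

A \emph{strategy} is an arbitrary function from histories to actions. An \emph{assignment} $\chi$ gives a strategy to each agent.

\begin{definition}
A \emph{point} is a pair $s=(\chi,\rho)$ of an assignment and a history. For $S\subseteq\Ag$, it is \emph{$S$-consistent} if $\alpha_{i+1}(b)=\chi(b)(\rho_{\le i})$ for all $b\in S$ and all $i$ below the duration of $\rho$. The point $\X s$ results from extending $\rho$ by one round in which all agents follow $\chi$.

We write $(\chi,\rho)\approx_{a,S}(\chi',\rho')$ if $\rho\sim_a\rho'$, the two assignments agree on $S$, and both points are $S$-consistent.
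\end{definition}
The relation $\approx_{a,S}$ is symmetric and transitive, and it grows when $S$ shrinks.

As in~\cite{SMS}, $A^*$ is the set of words over $A$ \emph{without adjacent repetitions}, and $A^{\ge n}$ contains those of length at least $n$. In contrast, $A^+$ denotes the set of all non-empty words, with repetitions allowed. The product $u\cdot v$ is concatenation followed by contraction of adjacent repetitions, e.g.\ $ab\cdot bc=abc$. It is associative.

\begin{definition}
An \emph{(information) perspective} is a set $I\subseteq\Ag^{\ge2}$. It is \emph{truthful} if it contains all suffixes of length at least $2$ of its words. For $a\in\Ag$ and $u\in\Ag^*$, we set
\[
I_a:=\{a\}\cup\{b \mid ab\in I\},\qquad I[u]:=\{w\in\Ag^{\ge2}\mid u\cdot w\in I\}.
\]
We say that $I$ \emph{misses} the words of $\Ag^{\ge 2}\setminus I$. For $F\subseteq\Ag^*$, we set $\co(F):=\Ag^{\ge2}\setminus F$.
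\end{definition}
For instance, $abc\in I$ expresses that $a$ knows that $b$ is informed of the strategy of $c$. The set $I[u]$ is monotone in $I$, and we have $I[u][v]=I[u\cdot v]$ and $I[a]_a=I_a$.

\begin{definition}
A \emph{state} is a pair $(s,I)$ of a point and a perspective. We write $(s,I)\trianglelefteq_a(t,J)$ if
\[
s\approx_{a,I_a}t,\qquad I[a]\subseteq J,\qquad\text{and $t$ is $J_a$-consistent.}
\]
For $G\subseteq\Ag$, the relation $\trianglelefteq^*_G$ is the transitive closure of $\bigcup_{a\in G}\trianglelefteq_a$.
\end{definition}
Since $I[a]\subseteq J$ implies $I_a\subseteq J_a$, this is the relation of~\cite[Definition~12]{SMS}.

\begin{definition}
The language $\langCK$ is given by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\X\phi\mid\K_a\phi\mid\CK_G\phi,
\]
and $\lang$ is its fragment without $\CK_G$. An atom is evaluated at the last position of the history, and the Boolean connectives are classical. We have $(s,I)\Vdash\X\phi$ iff $(\X s,I)\Vdash\phi$. The formulas $\K_a\phi$ and $\CK_G\phi$ hold at a state iff $\phi$ holds at all its successors under $\trianglelefteq_a$ and $\trianglelefteq^*_G$, respectively.

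This is the \emph{general semantics}. The \emph{truthful semantics} admits only states with truthful perspectives, also as intermediate states of $\trianglelefteq_G^*$.
\end{definition}

We use the general semantics unless stated otherwise. We abbreviate $\lnot\K_a\lnot$ by $\hK_a$ and $\lnot\CK_G\lnot$ by $\hC_G$. As $\CK_\emptyset\phi$ is always true, we assume that groups are non-empty. The relation $\trianglelefteq_a$ is transitive~\cite[proof of Lemma~19]{SMS}, so we may read $\K_a$ as $\CK_{\{a\}}$. The \emph{depth} of a formula is the nesting depth of its epistemic operators.

\begin{definition}
An instance of the \emph{model checking problem} consists of a set of agents, a structure $\CGS$ given by tables, a formula $\phi$, and a state $((\chi,\rho),I)$. The history is written out, the strategies are given by deterministic finite automata with output, and $I$ is given by a nondeterministic finite automaton. The question is whether $\phi$ holds at the state. We write $N$ for the size of the instance.
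\end{definition}
\emph{Exponential} means bounded by $2^{N^{O(1)}}$, and hardness refers to polynomial-time many-one reductions.

\section{First examples}\label{s:examples}

The following examples show that formulas can inspect the perspective. They are the building blocks of our lower bounds.

Let $\CGS_{\Ag}$ be the structure with $\Ac=\{0,1\}$, $\mathsf V=\Ac^{\Ag}$, and $\mathsf E(v,\alpha)=\alpha$. The atom $p_b$ holds at $v$ iff $v(b)=1$, and every $\sim_a$ is the identity. We fix a position $v_0$ and write $(\chi,I)$ for the state $((\chi,v_0),I)$. At such a state, $\X^ip_b$ with $i\ge1$ says that $b$ plays $1$ in round $i$.

Consistency is vacuous at duration $0$. Hence the $\trianglelefteq_a$-successors of $(\chi,I)$ are the states $(\chi',J)$ such that $\chi'$ agrees with $\chi$ on $I_a$ and $J\supseteq I[a]$. Thus the perspectives reached by steps of $a_1,\ldots,a_k$ with $k\ge1$ are exactly the supersets of $I[a_1\cdot\ldots\cdot a_k]$. Each of them can be reached without changing $\chi$.

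\begin{example}
The formula $\hK_a\X p_b\land\hK_a\X\lnot p_b$ holds at $(\chi,I)$ iff $b\notin I_a$. Therefore, for $w=a_1\ldots a_kab\in\Ag^{\ge2}$, the formula
\[
\miss(w):=\hK_{a_1}\cdots\hK_{a_k}(\hK_a\X p_b\land\hK_a\X\lnot p_b)
\]
holds at $(\chi,I)$ iff $w\notin I$.
\end{example}

\begin{example}
For finite $M\subseteq\Ag^{\ge2}$, let $\miss(M):=\bigwedge_{w\in M}\miss(w)$. Then
\begin{multline}\label{eq:test}
(\chi,I)\Vdash\hC_{G_1}\cdots\hC_{G_k}\miss(M)\quad\text{iff there are $u_i\in G_i^{\ge1}$ such that}\\
u_1\cdot\ldots\cdot u_k\cdot w\notin I\text{ for all }w\in M.
\end{multline}
In particular, $\bigvee_{a\ne b}\hC_{\Ag}\miss(ab)$ holds iff $I\ne\Ag^{\ge2}$. So a single missing word, however long, can change the truth value of a fixed formula.
\end{example}

\section{Properties of accessibility}

We return to arbitrary structures. Our first lemma says that a larger perspective yields more knowledge.

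\begin{lemma}\label{l:mono}
If $I\subseteq I'$ and $(s,I)\Vdash\CK_G\psi$, then $(s,I')\Vdash\CK_G\psi$.
\end{lemma}
\begin{proof}
We have $I_a\subseteq I'_a$ and $I[a]\subseteq I'[a]$. Hence every $\trianglelefteq_a$-successor of $(s,I')$ is one of $(s,I)$.
\end{proof}

A \emph{chain} from $s_0$ to $s_k$ with \emph{labels} $(a_1,S_1),\ldots,(a_k,S_k)$, where $k\ge1$, is a sequence of points with $s_{i-1}\approx_{a_i,S_i}s_i$ for $1\le i\le k$. Next, we show that it suffices to enlarge the perspective in the last step of a path.

\begin{lemma}\label{l:path}
We have $(s,I)\trianglelefteq^*_G(t,J)$ iff there is $u=a_1\ldots a_k\in G^{\ge1}$ such that
\begin{enumerate}
\item there is a chain from $s$ to $t$ with labels $(a_i,I[a_1\ldots a_{i-1}]_{a_i})$,
\item $I[u]\subseteq J$, and
\item $t$ is $J_{a_k}$-consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a path $(s_0,I^0)\trianglelefteq_{a_1}\cdots\trianglelefteq_{a_k}(s_k,I^k)$ from $(s,I)$ to $(t,J)$. By transitivity, we may assume $a_i\ne a_{i+1}$. Induction gives $I[a_1\ldots a_i]\subseteq I^i$, and the three conditions follow. For the converse, equip the $i$th point of the chain with $I[a_1\ldots a_i]$ for $i<k$, and the last point with $J$.
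\end{proof}

Consider an instance with history $\rho$ and formula $\phi$. Let $h$ be the duration of $\rho$ plus the nesting depth of $\X$ in $\phi$, and fix a default action. For a point $s$ of duration at most $h$, let $s^h$ result from making all its strategies play the default action on histories of duration at least $h$. We call such points $s^h$ \emph{short}.

\begin{lemma}\label{l:short}
Suppose the duration of $s$ plus the nesting depth of $\X$ in $\psi$ is at most $h$. Then $\psi$ holds at $(s,I)$ iff it holds at $(s^h,I)$ when only short points are admitted. This remains true if the class of admitted perspectives is restricted.
\end{lemma}
\begin{proof}
The map $s\mapsto s^h$ does not affect consistency, commutes with $\X$ below duration $h$, and maps $\trianglelefteq_a$-steps to $\trianglelefteq_a$-steps. Conversely, let $(s^h,I)\trianglelefteq_a(t,J)$ with $t$ short. In $t$, give the agents of $I_a$ their strategies from $s$. The resulting point $t'$ satisfies $t'^h=t$ and $(s,I)\trianglelefteq_a(t',J)$. Since steps preserve the duration, the claim follows by induction on $\psi$.
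\end{proof}

In the rest of this section and in all upper bounds, we admit only short points. We evaluate formulas only at points that meet the hypothesis of Lemma~\ref{l:short}. Let $H$ be the number of histories of duration at most $h$, and set
\[
g:=|\Ag|,\qquad \lambda:=(g+1)H+1.
\]
The numbers $H$ and $\lambda$ are exponential, and so is the size of a short point written as a table.

A step of a chain is \emph{idle} if its two points are equal and $\Ag$-consistent. An idle step remains valid under any change of its label. Although there are doubly exponentially many points, exponentially many non-idle steps suffice.

\begin{lemma}\label{l:idle}
For every chain, there is a chain with the same endpoints and labels in which, apart from the first and the last step, at most $\lambda-2$ steps are not idle.
\end{lemma}
\begin{proof}
Let the chain have points $s_i=(\chi_i,\rho_i)$ for $0\le i\le k$ and labels $(a_i,S_i)$. If $0<i<k$ and $s_i$ is not $\{b\}$-consistent, then $b\notin S_i\cup S_{i+1}$. So we may replace $\chi_i(b)$ by a strategy that follows $\rho_i$. Hence we can assume that all inner points are $\Ag$-consistent.

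We divide $\{1,\ldots,k-1\}$ into blocks from left to right. A block that starts at $i$ ends at the largest $j<k$ with $\rho_j=\rho_i$. Different blocks start with different histories, so there are at most $H$ blocks. In a block $[i,j]$, we replace each $s_l$ by $(\xi_l,\rho_i)$, where
\[
\xi_l(b):=\begin{cases}\chi_i(b)&\text{if }b\in S_{i+1}\cap\cdots\cap S_l,\\ \chi_j(b)&\text{otherwise.}\end{cases}
\]
The empty intersection is $\Ag$, so $\xi_i=\chi_i$. Also $\xi_j=\chi_j$, because $\chi_i$ and $\chi_j$ agree on $S_{i+1}\cap\cdots\cap S_j$. The new points are $\Ag$-consistent since $\rho_i=\rho_j$ follows both $\chi_i$ and $\chi_j$. For $i<l\le j$, the assignments $\xi_{l-1}$ and $\xi_l$ agree on $S_l$. Thus we again have a chain with the same labels.

A step inside a block is idle unless the intersection shrinks, which happens at most $g$ times per block. At most $H-1$ steps lead from one block to the next. Finally, $gH+H-1=\lambda-2$.
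\end{proof}

We can now bound the number of missing words that matter.

\begin{lemma}\label{l:witness}
Let $\psi$ have $m$ occurrences of epistemic operators, and let $(s,I)$ be a state. There is $F\subseteq\Ag^{\ge2}\setminus I$ with $|F|\le mg(\lambda+1)$ such that $\psi$ has the same truth value at all $(s,I')$ with $I\subseteq I'\subseteq\co(F)$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. For atoms and $\bot$, we take $F=\emptyset$. For an implication, we take the union of the two sets. For $\X\psi'$, we take the set for $\psi'$ at $(\X s,I)$.

Let $\psi=\CK_G\psi'$. If $\psi$ holds at $(s,I)$, then $F=\emptyset$ works by Lemma~\ref{l:mono}. Otherwise, $\psi'$ fails at some $(t,J)$ with $(s,I)\trianglelefteq_G^*(t,J)$. Take $u=a_1\ldots a_k$ and a chain as in Lemma~\ref{l:path}, with labels $(a_i,S_i)$. By Lemma~\ref{l:idle}, we may assume that at most $\lambda$ steps are not idle. Let $F_0$ be the set for $\psi'$ at $(t,J)$ given by the induction hypothesis. We set
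\begin{align*}
F_1&:=F_0\cup\{a_kb\mid b\notin J_{a_k}\},\\
F&:=\{u\cdot w\mid w\in F_1\}\cup\{a_1\ldots a_ib\mid\text{step $i$ is not idle and }b\notin S_i\}.
\end{align*}
Then $|F|\le|F_0|+g(\lambda+1)$. The set $F_1$ is disjoint from $J\supseteq I[u]$. Together with the definition of $S_i$, this shows that $F$ is disjoint from $I$.

Let $J':=\co(F_1)$. We have $J\subseteq J'\subseteq\co(F_0)$, so $\psi'$ fails at $(t,J')$. Moreover, $J'_{a_k}=J_{a_k}$. Now let $I'\subseteq\co(F)$. Then $I'[u]\subseteq J'$, and $I'[a_1\ldots a_{i-1}]_{a_i}\subseteq S_i$ for every non-idle step $i$. So the same points form a chain with the labels belonging to $I'$. Lemma~\ref{l:path} yields $(s,I')\trianglelefteq_G^*(t,J')$, and $\psi$ fails at $(s,I')$.
\end{proof}

\section{Common knowledge}

Lemma~\ref{l:witness} does not bound the length of the words in $F$. Our algorithm guesses them simultaneously from right to left and keeps only a summary of what it has guessed so far.

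For each subformula $\CK_G\psi$ of $\phi$ and each $a\in G$, we call
\[
\CK_G^a\psi:=\K_a(\psi\land\CK_G\psi)
\]
an \emph{$a$-formula}. Let $\Theta$ be the set of all these formulas, for all agents $a$. The following equivalences are valid:
\begin{align}
\CK_G\psi&\leftrightarrow\textstyle\bigwedge_{a\in G}\CK^a_G\psi,\label{eq:split}\\
\CK_G^a\psi&\leftrightarrow\K_a\bigl(\psi\land\textstyle\bigwedge_{b\in G\setminus\{a\}}\CK^b_G\psi\bigr).\label{eq:unfold}
\end{align}
Indeed, $\CK_G^a\psi$ says that $\psi$ holds at the end of every $G$-path that begins with an $a$-step. By transitivity, the initial $a$-steps of such a path can be merged into one. Note also that the truth of an $a$-formula at $(s,I)$ depends only on $s$ and on the words of $I$ that begin with $a$, since these determine $I_a$ and $I[a]$.

Let $r:=|\phi|\,g(\lambda+1)$. For a tuple $\bar w\in(\Ag^*)^r$ and $T\subseteq\{1,\ldots,r\}$, we write $\bar w_T:=\{w_i\mid i\in T\}$.

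\begin{definition}
The \emph{table} of $\bar w$ lists the truth value of $\theta$ at $(s,\co(\bar w_T))$ for all $\theta\in\Theta$, all points $s$, and all $T\subseteq\{1,\ldots,r\}$. The \emph{summary} of $\bar w$ consists of its table and, for each $i$,
\begin{enumerate}
\item the first two letters of $w_i$, or all of $w_i$ if it is shorter, and
\item the set of states from which the automaton for the input perspective accepts $w_i$.
\end{enumerate}
A tuple $\bar w'\in(\Ag^*)^r$ \emph{extends} $\bar w$ if for each $i$, either $w'_i=a_iw_i$ for some agent $a_i$, or both $w_i$ and $w_i'$ are empty.
\end{definition}

A summary has doubly exponential size. Repeatedly deleting the first letters of all non-empty components turns any tuple into the tuple of empty words. Hence every tuple arises from the latter by a sequence of extensions.

\begin{lemma}\label{l:update}
If $\bar w'$ extends $\bar w$, then the summary of $\bar w'$ can be computed in doubly exponential time from the summary of $\bar w$ and the added letters.
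\end{lemma}
\begin{proof}
Only the table needs an argument. We compute the entries for the formulas $\CK^a_G\psi$ in order of increasing size of $\psi$. Fix such a formula, a point $s$, and a set $T$. Let $I:=\co(\bar w'_T)$ and $T_a:=\{i\in T\mid w_i'=aw_i\}$. Then
\[
I[a]=\co(\bar w'_{T_a}\cup\bar w_{T_a}).
\]
Hence the perspectives that contain $I[a]$ are exactly the sets
\[
J=\co(\bar w'_U\cup\bar w_{W})\quad\text{with }U,W\subseteq T_a.
\]
All words in $\bar w'_U$ begin with $a$, and no word in $\bar w_{W}$ does. The agents outside $I_a$ are the one-letter words in $\bar w_{T_a}$, and the agents outside $J_a$ are the one-letter words in $\bar w_U$. So we can list all triples $(t,U,W)$ with $(s,I)\trianglelefteq_a(t,J)$.

By~\eqref{eq:unfold}, it remains to evaluate $\psi$ and the formulas $\CK_G^b\psi$ with $b\ne a$ at each such $(t,J)$. At this state,
\begin{enumerate}
\item a $b$-formula with $b\ne a$ has the value that the table of $\bar w$ lists for $t$ and $W$;
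\item an $a$-formula has the value that the table of $\bar w'$ lists for $t$ and $U$.
\end{enumerate}
The first case covers the formulas $\CK^b_G\psi$. By~\eqref{eq:split}, $\psi$ is built by Boolean connectives and $\X$ from atoms and from formulas $\CK^c_{G'}\psi'\in\Theta$ with $\psi'$ smaller than $\psi$. Their entries are already available in both tables, and $\X$ does not change the perspective. So we can evaluate $\psi$ as well.

There are doubly exponentially many entries, and each requires the inspection of doubly exponentially many triples.
\end{proof}

\begin{theorem}\label{t:upper}
For regular perspectives and finite-state strategies, model checking $\langCK$-formulas in the general semantics is in $\TES$.
\end{theorem}
\begin{proof}
Let $I$ be the input perspective. The formula $\phi$ is built by Boolean connectives and $\X$ from atoms and formulas $\CK_G\psi$. So it suffices to decide whether $(s,I)\nVdash\CK_G\psi$ for such a subformula and a given short point $s$. This holds iff there is $\bar w\in(\Ag^*)^r$ with
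\begin{equation}\label{eq:goal}
w_i\notin I\text{ for all }i\qquad\text{and}\qquad(s,\co(\{w_1,\ldots,w_r\}))\nVdash\CK_G\psi.
\end{equation}
From left to right, we use Lemma~\ref{l:witness} and pad the tuple with empty words. The other direction is Lemma~\ref{l:mono}. By~\eqref{eq:split}, condition~\eqref{eq:goal} can be read off the summary of $\bar w$.

The table of the tuple of empty words concerns only the perspective $\Ag^{\ge2}$, from which no other perspective is accessible. Computing it is ordinary model checking on a finite Kripke structure of doubly exponential size. Starting from this summary, we repeatedly guess an extension and apply Lemma~\ref{l:update}; the stored letters tell us which extensions are legal. We accept when~\eqref{eq:goal} holds. This nondeterministic procedure needs doubly exponential space, and Savitch's theorem makes it deterministic.
\end{proof}

\section{Hardness}

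For the matching lower bound, we encode a computation in the words that a perspective misses. We pass through an auxiliary logic on words.

Let $\Sigma\supseteq\{0,1\}$ be a finite alphabet and $n\ge1$. \emph{Word formulas} are given by
\[
\Phi::=\sigma\mid\mathsf q\mid\lnot\Phi\mid\Phi\land\Phi\mid{\bigcirc}\Phi\mid\Diamond_\Gamma\Phi\qquad(\sigma\in\Sigma,\ \emptyset\ne\Gamma\subseteq\Sigma).
\]
They are evaluated at a word $z\in\Sigma^+$ and a function $f:\{0,1\}^n\to\{0,1\}$:
\begin{enumerate}
\item $z,f\models\sigma$ iff $z$ begins with $\sigma$;
\item $z,f\models\mathsf q$ iff $z$ begins with some $j\in\{0,1\}^n$ such that $f(j)=1$;
\item $z,f\models{\bigcirc}\Phi$ iff $z=\sigma z'$ with $\sigma\in\Sigma$, $z'\in\Sigma^+$, and $z',f\models\Phi$;
\item $z,f\models\Diamond_\Gamma\Phi$ iff $z=z''z'$ with $z''\in\Gamma^+$, $z'\in\Sigma^+$, and $z',f\models\Phi$.
\end{enumerate}
A \emph{solution} of $\Phi$ is a word $z$ such that $z,f\models\Phi$ for \emph{all} $f$.

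\begin{lemma}\label{l:words}
There is an alphabet $\Sigma$ for which it is $\TES$-hard to decide, given $n$ in unary and $\Phi$, whether $\Phi$ has a solution.
\end{lemma}
\begin{proof}
Fix a deterministic one-tape machine that decides a $\TES$-complete language in doubly exponential space. From an input, we obtain a polynomially bounded $n$ such that configurations can be written as words of length $2^{2^n}$ over a fixed alphabet $\Delta$, with a blank $\flat$ at both ends. As usual, each inner symbol of the next configuration is a function $\delta(t,t',t'')$ of the three symbols at and next to its place. Halting configurations are their own successors. The initial configuration is a word $t_0\ldots t_k$ of polynomial length followed by blanks, and the input is accepted iff a symbol $t_{\mathrm{acc}}$ eventually appears.

Let $B:=\{0,1,\oplus,\ominus\}$, and let $\Sigma$ be the disjoint union of $B$, $\Delta$, and $\{\#\}$. An \emph{entry} is a sign $\oplus$ or $\ominus$ followed by an \emph{index} in $\{0,1\}^n$. A \emph{cell} is a letter of $\Delta$ followed by $2^n$ entries with the indices $0^n,\ldots,1^n$ in increasing order. Its signs form its \emph{address}, a number with $2^n$ bits, where $\oplus$ is $1$ and the most significant bit comes first. We read $f$ as such a number, too. A \emph{row} is $\#$ followed by one or more cells.

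Set $\Box_\Gamma\Psi:=\Psi\land\lnot\Diamond_\Gamma\lnot\Psi$. A word is a sequence of rows iff it begins with $\#$ and satisfies the following conditions everywhere:
\begin{enumerate}
\item $\#$ is followed by a letter of $\Delta$;
\item a letter of $\Delta$ is followed by an entry with index $0^n$;
\item an entry with index $j\ne1^n$ is followed by an entry with index $j+1$;
\item an entry with index $1^n$ ends the word or is followed by a letter of $\Delta\cup\{\#\}$.
\end{enumerate}
Each condition concerns at most $2n+2$ consecutive letters, and adding $1$ flips a bit iff all later bits are $1$. So this format is expressed by a formula $\Phi_0$ of polynomial size built with $\bigcirc$ and $\Box_\Sigma$.

Let $\mathsf{cell}:=\bigvee_{t\in\Delta}t$ and
\begin{align*}
\mathsf{all}(\Psi)&:={\bigcirc}\Box_B({\oplus}\lor{\ominus}\to\Psi),&
\mathsf{eq}&:=\mathsf{all}({\oplus}\leftrightarrow{\bigcirc}\mathsf q),\\
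\mathsf{row}(\Psi)&:={\bigcirc}\Box_{B\cup\Delta}(\mathsf{cell}\to\Psi),&
\mathsf{inc}&:=\mathsf{all}\bigl(({\ominus}\leftrightarrow{\bigcirc}\mathsf q)\leftrightarrow\mathsf{all}({\bigcirc}\mathsf q)\bigr),\\
\mathsf{nx}(\Psi)&:={\bigcirc}\Diamond_B(\mathsf{cell}\land\Psi).
\end{align*}
At the first letter of a cell or an entry, $\mathsf{all}$ ranges over the later entries of that cell. At the first letter of a row or a cell, $\mathsf{row}$ ranges over the later cells of that row. At the first letter of a cell, $\mathsf{nx}(\Psi)$ says that the row has a next cell and that it satisfies $\Psi$. There, $\mathsf{eq}$ says that the address is $f$, and $\mathsf{inc}$ says that it is $f+1$ modulo $2^{2^n}$.

Let $\Phi_1$ be the conjunction of the following formulas, for all $t,t',t''\in\Delta$:
\begin{align*}
&\#\to{\bigcirc}(\flat\land\mathsf{all}(\ominus)),\\
&\mathsf{cell}\to\bigl(\mathsf{nx}(\top)\leftrightarrow\lnot\mathsf{all}(\oplus)\bigr)\land\bigl(\mathsf{all}(\oplus)\to\flat\bigr),\\
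&\mathsf{cell}\land\mathsf{eq}\to\lnot\mathsf{nx}(\lnot\mathsf{inc}),\\
&t\land\mathsf{nx}(t'\land\mathsf{eq}\land\mathsf{nx}(t''))\to\Box_{B\cup\Delta}\bigl(\#\to\mathsf{row}(\mathsf{eq}\to\delta(t,t',t''))\bigr).
\end{align*}
Required everywhere and for all $f$, the first three say that each row has exactly the addresses $0,\ldots,2^{2^n}-1$ in order and has blanks at both ends. The last one then says that consecutive rows obey $\delta$. Hence the solutions of
\[
\Phi_0\land\Box_\Sigma\Phi_1\land{\bigcirc}\bigl(t_0\land\mathsf{nx}(t_1\land\cdots\mathsf{nx}(t_k\land\mathsf{row}(\flat))\cdots)\bigr)\land\Diamond_\Sigma t_{\mathrm{acc}}
\]
are exactly the encodings of accepting computations on the given input.
\end{proof}

We now translate word formulas into $\langCK$. We work in the structure $\CGS_\Ag$ of Section~\ref{s:examples} with $\Ag:=\Sigma\cup\{d,e,x,y\}$, where $d,e,x,y$ are new agents.

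An assignment $\chi$ encodes a function $f_\chi$ as follows. Let $x$ play $j\in\{0,1\}^n$ in the first $n$ rounds from $v_0$ while all other agents follow $\chi$. Then $f_\chi(j)$ is the action of $y$ in round $n+1$. Every function can be obtained by changing only $\chi(y)$.

For $z=\sigma_1\ldots\sigma_k$, let $\tilde z:=\sigma_1d\ldots\sigma_kd$. Let $M$ consist of the word $ex$ and the words
\[
m_{i,\beta}:=(ed)^{2i+\beta}ex\qquad(1\le i\le n,\ \beta\in\{0,1\}).
\]
For $z\in\Sigma^+$ and $M'\subseteq M$, a perspective \emph{represents} $(z,M')$ if, among the words that begin in $\Sigma$, it misses exactly those in $\tilde zM'$. The set $M'$ serves as a memory for an argument of $f_\chi$. We define
\begin{align*}
\mathsf{Step}\,\psi&:=\hC_\Sigma\hK_d\psi,&
\mathsf{has}(M'')&:=\mathsf{Jump}_\Sigma\,\miss(M''),\\
\mathsf{Jump}_\Gamma\,\psi&:=\hC_\Gamma\hC_{\Gamma\cup\{d\}}\hK_d\psi,&
\mathsf{let}_{i,\sigma}&:=\mathsf{Step}^{i-1}\,\hK_\sigma\hC_{\Sigma\cup\{d\}}\miss(ex),
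\end{align*}
and $\ok:=\mathsf{has}(M)$, where $M''\subseteq M$.

\begin{lemma}\label{l:navigate}
Let $I$ represent $(z,M')$.
\begin{enumerate}
\item At $(\chi,I)$, the formula $\mathsf{has}(M'')$ holds iff $M''\subseteq M'$. The formula $\mathsf{let}_{i,\sigma}$ holds iff $ex\in M'$ and $\sigma$ is the $i$th letter of $z$.
\item Suppose $(\chi',J)$ is reached from $(\chi,I)$ by steps of $a_1,\ldots,a_k\in\Sigma\cup\{d\}$ with $a_1\in\Sigma$. Then $\chi'=\chi$. If $J\ne\Ag^{\ge2}$, then $u:=a_1\cdot\ldots\cdot a_k$ is a prefix of $\tilde z$.
\item If $z=z_1z_2$ with $z_1$ non-empty, then $I[\tilde z_1]=\co(\tilde z_2M'\cup d\tilde z_2M')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The letter $e$ begins every word of $M$ and does not occur in $\tilde z$. Hence the first claim follows from~\eqref{eq:test}. The third is immediate from the definitions.

For the second, step $i$ can change the strategy of $b\neq a_i$ only if $I$ misses $a_1\cdot\ldots\cdot a_i\cdot b$. This word begins in $\Sigma$ and has no $e$ before its last letter, so it is not missed. If $J\supseteq I[u]$ misses $w$, then $u\cdot w\in\tilde zM'$. Since $u$ is a prefix of $u\cdot w$ and contains no $e$, it is a prefix of $\tilde z$.
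\end{proof}

The translation $\Phi\mapsto\Phi^\circ$ commutes with the Boolean connectives, and
\begin{align*}
\sigma^\circ&:=\mathsf{let}_{1,\sigma},\\
({\bigcirc}\Phi)^\circ&:=\mathsf{Step}(\ok\land\Phi^\circ),\\
(\Diamond_\Gamma\Phi)^\circ&:=\mathsf{Jump}_\Gamma(\ok\land\Phi^\circ),\\
\mathsf q^\circ&:=\hC_\Sigma\Bigl(\bigwedge_{i,\beta}\bigl(\mathsf{has}(\{m_{i,\beta}\})\to\mathsf{let}_{i,\beta}\bigr)\land\mathsf{Jump}_\Sigma\,\hK_e\,\mathsf{ask}\Bigr),
\end{align*}
where
\[
\mathsf{ask}:=\X^{n+1}p_y\land\bigwedge_{i=1}^n\Bigl(\bigl(\X^ip_x\to\miss(m_{i,1})\bigr)\land\bigl(\X^i\lnot p_x\to\miss(m_{i,0})\bigr)\Bigr).
\]

\begin{lemma}\label{l:translate}
If $I$ represents $(z,M)$, then $(\chi,I)\Vdash\Phi^\circ$ iff $z,f_\chi\models\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\Phi$ and apply Lemma~\ref{l:navigate} throughout. Letters and Boolean connectives are immediate.

Case $\Diamond_\Gamma\Phi$. A state that is reached by $\mathsf{Jump}_\Gamma$ and satisfies $\ok$ has the form $(\chi,J)$ with $J\supseteq I[\tilde z_1]$, where $z=z_1z_2$ and $z_1\in\Gamma^+$. Because of $\ok$, the word $z_2$ is non-empty and $J$ represents $(z_2,M)$. Conversely, for each such factorization, $\mathsf{Jump}_\Gamma$ reaches $(\chi,I[\tilde z_1])$, and $I[\tilde z_1]$ represents $(z_2,M)$. The claim follows from the induction hypothesis.

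Case ${\bigcirc}\Phi$. The same argument applies with $z_1$ a single letter.

Case $\mathsf q$. Assume $\mathsf q^\circ$ holds. Let $(\chi,J^1)$, $(\chi_2,J^2)$, and $(\chi_3,J^3)$ be witnesses for $\hC_\Sigma$, $\mathsf{Jump}_\Sigma$, and $\hK_e$. Let $j=j_1\ldots j_n$ be the first $n$ actions of $x$ under $\chi_3$. By $\mathsf{ask}$, the perspective $J^3$ misses all $m_{i,j_i}$. These words begin with $e$, so $J^2$ misses them, too. Hence $\mathsf{has}(\{m_{i,j_i}\})$ holds at $(\chi,J^1)$ for all $i$.

In particular, $J^1\ne\Ag^{\ge2}$. Thus $J^1\supseteq I[\sigma]$ for the first letter $\sigma$ of $z$, and $J^1$ represents $(z,M')$ for some $M'\subseteq M$. The implications in $\mathsf q^\circ$ now show that $z$ begins with $j$. Moreover, $\chi_2=\chi$. Since $J^2$ misses a word that begins with $e$, the jump has traversed all of $\tilde z$, so $J^2\supseteq\co(M'\cup dM')$. Therefore $J^2_e\supseteq\Ag\setminus\{x\}$, and $\chi_3$ differs from $\chi$ at most at $x$. Now $\X^{n+1}p_y$ gives $f_\chi(j)=1$.

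Conversely, let $z$ begin with $j$ and let $f_\chi(j)=1$. Set $M':=\{ex\}\cup\{m_{i,j_i}\mid 1\le i\le n\}$. We obtain witnesses by taking $J^1:=\co(\tilde zM')$ and $J^2:=J^3:=\co(M')$, and by switching in the last step to a strategy of $x$ that plays $j$.
\end{proof}

\begin{theorem}\label{t:lower}
For regular perspectives and finite-state strategies, model checking $\langCK$-formulas in the general semantics is $\TES$-complete. Hardness holds for one fixed structure with perfect information and one fixed state, whose perspective is empty.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:upper}, only hardness remains. Given $n$ and $\Phi$ as in Lemma~\ref{l:words}, we compute in polynomial time
\begin{align*}
\mathsf{bad}&:=\bigvee_{\sigma,\sigma'\in\Sigma,\ \sigma\ne\sigma'}\hK_x\hC_{\Sigma\cup\{d\}}\hK_\sigma\hK_{\sigma'}\hC_{\Sigma\cup\{d\}}\miss(ex),\\
\psi&:=\miss(xy)\land\hK_x\ok\land\lnot\mathsf{bad}\land\K_x(\ok\to\Phi^\circ).
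\end{align*}
Let $\chi_0$ be the assignment in which everybody always plays $0$. We show that $(\chi_0,\emptyset)\Vdash\hK_x\psi$ iff $\Phi$ has a solution.

For $z\in\Sigma^+$, let $I^z:=\co(\{xy\}\cup x\tilde zM)$. Consider the $\trianglelefteq_x$-successors of $(\chi,I^z)$ that satisfy $\ok$. Their perspectives represent $(z,M)$. Their assignments are exactly those that differ from $\chi$ at most at $y$. By Lemma~\ref{l:translate}, we get for every $\chi$
\begin{equation}\label{eq:solution}
(\chi,I^z)\Vdash\K_x(\ok\to\Phi^\circ)\quad\text{iff}\quad z\text{ is a solution of }\Phi.
\end{equation}
The first three conjuncts of $\psi$ hold at $(\chi_0,I^z)$ by~\eqref{eq:test}, and this state is accessible for $x$ from $(\chi_0,\emptyset)$. So a solution yields $(\chi_0,\emptyset)\Vdash\hK_x\psi$.

Conversely, let $(\chi,J)\Vdash\psi$. By~\eqref{eq:test}, $J$ misses $xy$ and all words in $xuM$ for some $u\in(\Sigma\cup\{d\})^*$ that begins in $\Sigma$ and ends with $d$. By $\lnot\mathsf{bad}$, no two adjacent letters of $u$ are in $\Sigma$. Hence $u=\tilde z$ for some $z\in\Sigma^+$, and $J\subseteq I^z$. By Lemma~\ref{l:mono}, the last conjunct of $\psi$ holds at $(\chi,I^z)$. By~\eqref{eq:solution}, $z$ is a solution.
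\end{proof}

The same encoding shows that Theorem~\ref{t:upper} does not extend to context-free perspectives.

\begin{corollary}\label{c:cf}
In the general semantics, model checking $\langCK$-formulas is undecidable if the perspective is given by a context-free grammar.
\end{corollary}
\begin{proof}
Let $A\subseteq\Sigma^+$ be context-free. The perspective
\[
I:=\co(\{\tilde z\,ex\mid z\in\Sigma^+\})\cup\{\tilde z\,ex\mid z\in A\}
\]
is effectively context-free. By~\eqref{eq:test}, we have $(\chi_0,I)\Vdash\mathsf{has}(\{ex\})$ iff $A\ne\Sigma^+$. Universality of context-free grammars is undecidable.
\end{proof}

\section{Truthful perspectives}\label{s:truthful}

The obstacle in the truthful semantics is that $I[a]$ need not be truthful when $I$ is. We remove it by passing to a smaller class of perspectives.

For $w,w'\in\Ag^{\ge2}$, we write $w\sqsubseteq w'$ if $w$ is a (scattered) subword of $w'$ and both end with the same two letters. A case distinction on the first letters shows
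\begin{equation}\label{eq:order}
w\sqsubseteq a\cdot w,\qquad\text{and}\qquad w\sqsubseteq w'\text{ implies }a\cdot w\sqsubseteq a\cdot w'.
\end{equation}

\begin{definition}
Let $\down I$ be the downward closure of $I$ under $\sqsubseteq$. We call $I$ \emph{closed} if $I=\down I$. The \emph{closed semantics} admits only closed perspectives.
\end{definition}

Closed perspectives are truthful. If $I$ is closed, then by~\eqref{eq:order} each $I[u]$ is a closed subset of $I$. Therefore Lemma~\ref{l:path} and the meaning of $\miss(w)$ carry over to the closed semantics.

\begin{lemma}\label{l:closure}
Let $I$ be truthful. An $\langCK$-formula holds at $(s,I)$ in the truthful semantics iff it holds at $(s,\down I)$ in the closed semantics.
\end{lemma}
\begin{proof}
We show that $(s,I)\mapsto(s,\down I)$ preserves and lifts $\trianglelefteq_a$-steps. The claim then follows by induction on the formula. First, $(\down I)_a=I_a$ for every truthful $I$, because $ab\sqsubseteq w$ means that $ab$ is a suffix of $w$.

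Let $(s,I)\trianglelefteq_a(t,J)$ with $J$ truthful. We need $(\down I)[a]\subseteq\down J$. Let $a\cdot w\sqsubseteq w'\in I$, and let $w''$ be the suffix of $w'$ that starts at the first occurrence of $a$. Then $w\sqsubseteq a\cdot w\sqsubseteq w''$. Since $I$ is truthful, $w''\in I$. As $w''$ begins with $a$, we get $w''\in I[a]\subseteq J$. Hence $w\in\down J$.

Conversely, let $(s,\down I)\trianglelefteq_a(t,J)$ with $J$ closed. Then $J$ is truthful, $\down J=J$, and $I[a]\subseteq J$. So $(s,I)\trianglelefteq_a(t,J)$.
\end{proof}

\begin{definition}
A \emph{pattern} of rank $k\ge0$ is a sequence $\tau=G_1\ldots G_k\,ab$ of $k$ groups and two distinct agents. It denotes the set
\[
D_\tau:=\{u_1\cdot\ldots\cdot u_k\cdot ab\mid u_i\in G_i^*\}.
\]
The \emph{$n$-profile} $\pi_n(I)$ of a closed perspective $I$ is the set of patterns $\tau$ of rank at most $n$ with $D_\tau\subseteq I$. Further, we set $I[G]:=\bigcap_{u\in G^*}I[u]$.
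\end{definition}

The set $D_\tau$ consists of all repetition-free words $u_1\ldots u_kab$ in which each $u_i$ is a possibly empty word over $G_i$. Hence it is closed. For a profile $P$, we write $P_a:=\{a\}\cup\{b\mid ab\in P\}$, so that $\pi_n(I)_a=I_a$.

\begin{lemma}\label{l:profile}
Let $I$ and $J$ be closed.
\begin{enumerate}
\item $\pi_n(I\cup J)=\pi_n(I)\cup\pi_n(J)$.
\item $\tau\in\pi_n(I[G])$ iff $G\tau\in\pi_{n+1}(I)$.
\item For each $a\in G$, there is $u\in G^*$ beginning with $a$ such that $\pi_n(I[u\cdot v])=\pi_n(I[G])$ for all $v\in G^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take two words of $D_\tau$ with factors $u_i$ and $u_i'$. By~\eqref{eq:order}, both lie below the word of $D_\tau$ with factors $u_i\cdot u_i'$. So if $I$ and $J$ each miss a word of $D_\tau$, they miss a common one. The second claim holds by definition.

For the third, choose for each of the finitely many patterns $\tau\notin\pi_n(I[G])$ of rank at most $n$ a word $u_\tau\in G^*$ with $D_\tau\not\subseteq I[u_\tau]$. Let $u$ be the product of $a$ and all $u_\tau$. For each $\tau$, we can write $u\cdot v=u'\cdot u_\tau\cdot u''$, and then
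\[
I[G]\subseteq I[u\cdot v]\subseteq I[u'][u_\tau]\subseteq I[u_\tau].\qedhere
\]
\end{proof}

\begin{lemma}\label{l:step}
Let $I$ be closed, let $P$ be an $n$-profile, and let $s,t$ be short points. In the closed semantics, the following are equivalent.
\begin{enumerate}
\item There is $J$ with $\pi_n(J)=P$ and $(s,I)\trianglelefteq^*_G(t,J)$.
\item We have $\pi_n(I[G])\subseteq P$, and there is a chain from $s$ to $t$ with $k\le\lambda$ steps and labels $(a_i,I[G]_{a_i})$, where $a_i\in G$, such that $s$ is $I_{a_1}$-consistent and $t$ is $P_{a_k}$-consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the first statement and apply Lemma~\ref{l:path}. Since $I[G]\subseteq I[v]$ for all $v\in G^*$, we have $I[G]\subseteq J$, and we may shrink the labels of the chain to $(a_i,I[G]_{a_i})$. We then apply Lemma~\ref{l:idle} and delete all idle steps other than the first and the last.

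Assume the second statement, with chain $s=s_0,\ldots,s_k=t$. Let $s'$ result from $s$ by replacing each strategy that disagrees with the history by one that follows it. Then $s'$ is $\Ag$-consistent and $s\approx_{a_1,I_{a_1}}s'$. As $I[G]_{a_1}\subseteq I_{a_1}$, the sequence $s',s_1,\ldots,s_k$ is a chain with the same labels.

Take $u$ beginning with $a_1$ as in Lemma~\ref{l:profile}(3). One $a_1$-step leads from $(s,I)$ to $(s',I[a_1])$, and idle steps lead on to $(s',I[u])$. The perspectives $I^i:=I[u\cdot a_1\cdot\ldots\cdot a_i]$ for $0\le i\le k$ all have the profile $\pi_n(I[G])$. In particular, $I^{i-1}_{a_i}=I[G]_{a_i}$, so we can follow the chain through these perspectives. In the last step, we move to $J:=I^k\cup J^0$, where $J^0$ is closed with $\pi_n(J^0)=P$. By Lemma~\ref{l:profile}(1), we have $\pi_n(J)=P$. Hence $t$ is $J_{a_k}$-consistent and this step is legal.
\end{proof}

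\begin{theorem}\label{t:truthful}
For regular perspectives and finite-state strategies, model checking is in $\AEXP$ for $\langCK$ in the truthful semantics and for $\lang$ in the general semantics.
\end{theorem}
\begin{proof}
For the first claim, we work in the closed semantics, by Lemma~\ref{l:closure}. By Lemma~\ref{l:profile}(2), the second condition of Lemma~\ref{l:step} depends on $I$ only through $\pi_{n+1}(I)$. By induction, the truth of a formula of depth at most $n$ at $(s,I)$ therefore depends only on $s$ and $\pi_n(I)$.

There are exponentially many patterns of rank at most $|\phi|$. Each $D_\tau$ has a nondeterministic automaton of polynomial size. So does $\down I$ for the input perspective $I$: we let the automaton for $I$ skip letters before the last two and exclude adjacent repetitions. Inclusion between such automata is decidable in exponential time. Hence we can compute $\pi_n(\down I)$, where $n$ is the depth of $\phi$.

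We can also recognize profiles in exponential time. Indeed, a set $P$ of patterns of rank at most $n$ is an $n$-profile iff it contains every $\tau'$ of rank at most $n$ such that $D_{\tau'}\subseteq D_\tau$ for some $\tau\in P$. This is clearly necessary. If it holds, then $P$ is the profile of $\bigcup_{\tau\in P}D_\tau$ by Lemma~\ref{l:profile}(1).

An alternating machine now stores a subformula, a short point, and a profile. It treats Boolean connectives and $\X$ in the usual way. At $\CK_G\psi$, it chooses a profile $P$ and a chain to a point $t$ as in Lemma~\ref{l:step}(2), and it continues with $\psi$, $t$, and $P$. The choice is universal if the formula is to be verified and existential if it is to be refuted. The chosen objects have exponential size and are checked in exponential time. There are $O(|\phi|)$ alternations.

For the second claim, we use~\cite[Lemma~31]{SMS}: the truth of an $\lang$-formula of depth at most $n$ at $(s,I)$ depends only on $s$ and the words of $I$ of length at most $n+2$. Let $n$ be the depth of $\phi$. The machine stores these exponentially many words in place of a profile. At $\K_a\psi$, it chooses an accessible state with a short point and with a perspective that contains only words of length at most $n+2$.
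\end{proof}

For the lower bound, we consider sentences $Q_1f_1\ldots Q_kf_k\,\beta$. Here $Q_i\in\{\exists,\forall\}$, and the $f_i$ range over Boolean functions of given arities, possibly $0$. The matrix $\beta$ is a Boolean combination of terms $f_i(t_1,\ldots,t_l)$ whose arguments are symbols of arity $0$. Truth of such sentences is $\AEXP$-complete, see~\cite{Lueck} and \cite[Proposition~2.3 and Lemma~3.10]{HKLV}.

\begin{theorem}\label{t:aexp}
For regular perspectives and finite-state strategies, model checking is $\AEXP$-complete for $\lang$ in both semantics and for $\langCK$ in the truthful semantics. Hardness holds for one fixed structure with three agents and one fixed state.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:truthful}, it suffices to show hardness for $\lang$. We use $\CGS_\Ag$ with $\Ag=\{x,y_0,y_1\}$ and a cyclic permutation $a\mapsto a^+$ of the three agents. Let $I^0$ consist of the words in $\Ag^{\ge2}$ that do not end with any $aa^+$. It is regular and closed, and $I^0[a]=I^0$. The following argument works in both the general and the closed semantics. By Lemma~\ref{l:closure}, it thus covers the truthful semantics.

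We first simulate strategy quantifiers. Consider formulas $\gamma::=\xi\mid\gamma\to\gamma\mid\exists_b\gamma$, where $\xi\in\lang$ has no epistemic operator and is evaluated at $(\chi,v_0)$. We let $\chi\models\exists_b\gamma$ if $\gamma$ holds for some assignment that differs from $\chi$ at most at $b$. We define a set of words $R(\gamma)$ and an $\lang$-formula $\gamma^\dagger$, both of polynomial size. We put $R(\xi):=\emptyset$ and $\xi^\dagger:=\xi$. For an implication, we take the union of the sets and the implication of the translations. For $b=a^+$, we put
\begin{align*}
R(\exists_b\gamma)&:=\{ab\}\cup\{a\cdot w\mid w\in R(\gamma)\},\\
(\exists_b\gamma)^\dagger&:=\hK_a\bigl(\miss(R(\gamma))\land\gamma^\dagger\bigr).
\end{align*}
We claim that $(\chi,I)\Vdash\gamma^\dagger$ iff $\chi\models\gamma$, for each admitted $I$ with $I^0\subseteq I\subseteq\co(R(\gamma))$. In the induction step for $\exists_b\gamma$, we have $I_a=\Ag\setminus\{b\}$. Every accessible perspective contains $I^0$, and it satisfies $\miss(R(\gamma))$ iff it is contained in $\co(R(\gamma))$. The perspective $I[a]$ is of this kind. This proves the claim. It applies to $I^0$, since every word of $R(\gamma)$ ends with some $aa^+$.

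Now take a sentence $Q_1f_1\ldots Q_kf_k\,\beta$ with arities at most $n$, and let $m:=k+n$. The \emph{table of $y_c$} maps $j\in\{0,1\}^m$ to the action of $y_c$ after the history from $v_0$ in which $x$ has played $j$ and $y_0,y_1$ have played only $0$. A table interprets a symbol $f_i$ of arity $l$: the value at $\bar b$ is the table's value at $0^{i-1}10^{k-i}\,\bar b\,0^{n-l}$. We write $x_i$ for $\X^ip_x$, read the index of $y$ modulo $2$, and set
\begin{align*}
\mathsf{name}_i&:=x_i\land\textstyle\bigwedge_{j\le k,\,j\ne i}\lnot x_j,\\
\mathsf{quiet}&:=\forall_x\textstyle\bigwedge_{j=1}^m\X^j(\lnot p_{y_0}\land\lnot p_{y_1}),\\
\mathsf{keep}_i&:=\mathsf{quiet}\land\forall_x\bigl((\textstyle\bigvee_{j<i}\mathsf{name}_j)\to\X^{m+1}(p_{y_0}\leftrightarrow p_{y_1})\bigr).
\end{align*}
We translate a term $f_i(t_1,\ldots,t_l)$ into
\[
\exists_x\Bigl(\mathsf{name}_i\land\bigwedge_{j\le l}(x_{k+j}\leftrightarrow[t_j])\land\bigwedge_{l<j\le n}\lnot x_{k+j}\land\X^{m+1}p_{y_k}\Bigr),
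\]
where $[t_j]$ is the translation of $t_j$. Let $\gamma_{k+1}$ result from translating the terms of $\beta$. For $i\le k$, let $\gamma_i$ be $\exists_{y_i}(\mathsf{keep}_i\land\gamma_{i+1})$ if $Q_i=\exists$, and $\forall_{y_i}(\mathsf{keep}_i\to\gamma_{i+1})$ otherwise.

Let $\chi\models\mathsf{quiet}$. We show by downward induction that $\chi\models\gamma_i$ iff $Q_if_i\ldots Q_kf_k\,\beta$ is true when $f_1,\ldots,f_{i-1}$ are read from the table of $y_{i-1}$. For $i=k+1$, the translated terms look up the values in the table of $y_k$. For $i\le k$, changing the strategy of $y_i$ while preserving $\mathsf{quiet}$ can produce any table for $y_i$ and leaves the other table unchanged. The formula $\mathsf{keep}_i$ makes the new table copy $f_1,\ldots,f_{i-1}$ and leaves $f_i$ arbitrary. This completes the induction.

Hence the sentence is true iff $(\chi_0,I^0)\Vdash\gamma_1^\dagger$, where in $\chi_0$ everybody always plays $0$.
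\end{proof}

In contrast to Corollary~\ref{c:cf}, the truthful semantics remains decidable beyond regular perspectives.

\begin{corollary}
In the truthful semantics with finite-state strategies, model checking $\langCK$-formulas is decidable if the perspective is given by a context-free grammar. For each fixed set of agents and each fixed truthful perspective, even a non-computable one, it is in $\AEXP$.
\end{corollary}
\begin{proof}
The algorithm of Theorem~\ref{t:truthful} needs only an automaton for $\down I$. This set consists of the words $vab\in\Ag^{\ge2}$ such that $v$ is a subword of some word in $\{u\mid uab\in I\}$. The set of subwords of any language is regular~\cite{Hig,Hai}. For a context-free language, an automaton for it can be computed from a grammar~\cite{vL}.
\end{proof}

\section{Until}

Finally, we add the until-operator. We let $(s,I)\Vdash\phi\Until\psi$ iff there is $k\ge0$ with $(\X^ks,I)\Vdash\psi$ and $(\X^js,I)\Vdash\phi$ for all $j<k$. We write $\mathsf{Alw}\,\phi$ for $\lnot(\top\Until\lnot\phi)$.

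Unlike in~\cite{MS}, common knowledge is not needed for undecidability. The proof compares two synchronous plays, an idea familiar from distributed synthesis~\cite{PR}.

\begin{theorem}
In both the general and the truthful semantics, model checking $\lang$ with until is undecidable. This holds for two agents, constant strategies, the empty perspective, and formulas of depth $3$.
\end{theorem}
\begin{proof}
Let $\Delta$ be a finite set and $R_h,R_v\subseteq\Delta^2$. It is undecidable whether there is a tiling $T:\mathbb N^2\to\Delta$ with $(T(m,j),T(m+1,j))\in R_h$ and $(T(m,j),T(m,j+1))\in R_v$ for all $m,j$~\cite{Ber}. We may assume $0,1\in\Delta$.

We take agents $a,b$ and $\Ac:=\Delta$. The positions are $v_0$, $v_1$, and the pairs $(i,\alpha)$ of $i\in\{0,1\}$ and a joint action. The joint action $\alpha$ leads from $v_i$ and from each $(i,\alpha')$ to $(i,\alpha)$. The atoms true at $(i,\alpha)$ are $\mathsf{side}_i$, $p_{a,\alpha(a)}$, and $p_{b,\alpha(b)}$. For both agents, the observation classes are $\{v_0,v_1\}$, the set of all other positions, and $\Ac$.

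At a state with history $v_0$ or $v_1$ and perspective $I$, the formula
\[
\mathsf{ign}_{ab}:=\hK_a\X(\mathsf{side}_0\land p_{b,0})\land\hK_a\X(\mathsf{side}_0\land p_{b,1})
\]
holds iff $ab\notin I$. We define $\mathsf{ign}_{ba}$ symmetrically. Suppose $ab\in I$ and the assignment is followed for $k\ge1$ rounds from such a state. Then the histories accessible for $a$ are exactly the prefixes of duration $k$ of the two plays from $v_0$ and $v_1$. So $[i]p:=\K_a(\mathsf{side}_i\to p)$ says that $p$ holds after round $k$ of the play from $v_i$.

Let $A_{cc'}:=[0]p_{a,c}\land[1]p_{a,c'}$ and
\begin{align*}
\mathsf{ver}&:=\textstyle\bigvee_{(t,t')\in R_v}\bigl([0]p_{b,t}\land[1]p_{b,t}\land\X[0]p_{b,t'}\bigr),\\
\mathsf{hor}&:=\textstyle\bigvee_{(t,t')\in R_h}\bigl([0]p_{b,t}\land\X[1]p_{b,t'}\bigr),\\
\psi_1&:=(A_{00}\Until\mathsf{Alw}\,A_{11})\to\mathsf{Alw}([0]p_{a,1}\to\mathsf{ver}),\\
\psi_2&:=\bigl(A_{00}\Until(A_{10}\land\X\,\mathsf{Alw}\,A_{11})\bigr)\to\mathsf{Alw}([0]p_{a,1}\to\mathsf{hor}),\\
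\phi&:=\hK_a\bigl(\mathsf{ign}_{ba}\land\K_b(\lnot\mathsf{ign}_{ab}\to\X(\psi_1\land\psi_2))\bigr).
\end{align*}
We evaluate $\phi$ at the history $v_0$ with constant strategies and the empty perspective. The outer operator chooses any strategy of $b$ together with a perspective that misses $ba$, for instance $\emptyset$. Then $\K_b$ keeps this strategy and ranges over all strategies of $a$. Each of them occurs with a perspective that contains $ab$, for instance $\Ag^{\ge2}$. Both $\emptyset$ and $\Ag^{\ge2}$ are truthful. So in either semantics, $\phi$ holds iff $b$ has a strategy such that, for all strategies of $a$, the two plays satisfy $\X(\psi_1\land\psi_2)$.

Given a strategy of $b$, let $T_i(m,j)$ be its action in round $m+j+1$ from $v_i$ when $a$ has played $0^m1^j$ so far. Every pair of maps $T_0,T_1$ arises in this way. Agent $a$ can choose her actions in the two plays independently, since a strategy may depend on the initial position.

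The premise of $\psi_1$ says that $a$ plays $0^m1^\omega$ in both plays for some $m$. Hence $\X\psi_1$ holds for all her strategies iff $T_0=T_1$ and $T_0$ respects $R_v$. The premise of $\psi_2$ says that she plays $0^m1^\omega$ from $v_0$ and $0^{m+1}1^\omega$ from $v_1$ for some $m$. Hence $\X\psi_2$ holds for all her strategies iff $(T_0(m,j),T_1(m+1,j))\in R_h$ for all $m,j$. We conclude that $\phi$ holds iff a tiling exists.
\end{proof}

\section{Conclusion}

For regular perspectives and finite-state strategies, we showed that model checking with common knowledge of strategies is $\TES$-complete in the general semantics and $\AEXP$-complete in the truthful semantics. Without common knowledge, it is $\AEXP$-complete in both, and with the until-operator it is undecidable in both.

Our $\TES$ lower bound uses a fixed but large set of agents, and we have not determined how few agents suffice. We also leave open whether model checking with until is decidable for formulas of depth $2$.

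\end{document}
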